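# OPTIMAL STOCHASTIC PROBING WITH INCREASING PRECISION IS PSPACE-COMPLETE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the testing model of Hoefer, Schewior, and Schmand, one of $n$ independent items is selected after $k$ tests. Each test compares an item with the $c$-quantile of its current conditional distribution. An optimal strategy can be computed in polynomial time if the items are tested in a given order and no item is revisited. We show that neither restriction can be dropped unless P = PSPACE. For every fixed rational $c\in(0,1)$ and $k$ in unary, exact optimization is PSPACE-complete under either restriction alone, and without both. If the order is free, this holds even when every item takes at most one non-zero value and $k\ge n$. With free order it also holds when all quantile functions agree up to a factor $1+\varepsilon$. For identical distributions, it is PSPACE-complete to continue optimally from a given history of tests. These bounds concern exact optimization and do not exclude approximation schemes.

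**Key words.** Stochastic Probing, Testing, Online Matching, PSPACE-Completeness

**MSC codes.** 68Q17, 68W27, 90C40, 62L15

## 1. Introduction.

An interview or a measurement rarely reveals everything about a candidate. Hoefer, Schewior, and Schmand [8] capture this with a probing model in which each *test* returns one bit and repeated tests narrow down the value of an item. They give constant-factor approximation algorithms. They also solve the *sequential* problem exactly in polynomial time [8, Theorem 4.2]. In that problem the order of the items is given, and the tests on each item are consecutive. They leave computational hardness as a direction for future work.

We ask how far their exact algorithm can be extended. May the strategy choose the order, or return to an earlier item? Does it help if the distributions are very simple or very similar? Unless P = PSPACE, the answers are negative. The difficulty comes from the tests themselves. It persists when $k\ge n$, where ordinary probes would reveal every value. The following example shows its source.

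EXAMPLE 1.1. Let $c=1/2$, and suppose we hold an item of value 100. Item A has value 116 with probability $5/16=(0.0101)_2$, and item B has value 112 with probability $3/8=(0.011)_2$. Otherwise they have value 0. We spend our last $b$ tests on one of them. Here it pays to select that item only if the tests confirm its high value. The probability of this event is given by the first $b$ binary digits above.

For $b=2,3,4$, the expected gains are $4,\ 4,\ 5$ for A and $3,\ 4.5,\ 4.5$ for B. The better item is thus A, then B, and then A again. The digits of a single probability describe a reward that changes over time. ■

**1.1. Testing.** Fix a rational $c\in(0,1)$, and let $\bar c=1-c$ and $\gamma=\min\{c,\bar c\}$. Item $j$ has value $D_j^{-1}(\xi_j)\ge0$, where the $\xi_j$ are independent and uniform on $[0,1)$. The quantile functions $D_j^{-1}$ are non-decreasing step functions, given explicitly with rational data.

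The test results of an item form a word $u$ over $\{+,-\}$, which locates $\xi_j$ in a half-open interval $I(u)$. The empty word gives $[0,1)$. The interval $I(u-)$ is the lower $c$-fraction of $I(u)$, and $I(u+)$ is the rest. This is the model of [8], including its tie-breaking. Every test is negative with probability $c$, independently of the past.

We write $u_{\le b}$ for the prefix of length $b$, $\lambda(u)$ for the length of $I(u)$, and $p(u)=1-\sup I(u)$. Then $p(+)=0$, $p(-)=\bar c$, and
$$p(uz)=p(u)+\lambda(u)\,p(z).\tag{1.1}$$

A *strategy* adaptively performs up to $k$ tests and then selects any item. Its *value* is the expected value of that item. It suffices to consider deterministic strategies. In upper bounds on the value we assume that all $k$ tests are made, since surplus results can be ignored. Besides *unrestricted* testing, we consider two variants.

- In *consecutive* testing, the tests on each item are consecutive, but the order is free.
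- In *ordered* testing, first tests must respect a given order of the items, but a tested item may be tested again at any time.

The decision problem asks whether some strategy has value at least a given rational $\theta$. The capacity $k$ is encoded in unary, in line with the running times in [8]. An algorithm *plays optimally* if, given the instance and the results so far, it deterministically outputs the next action, and these actions form an optimal strategy.

**1.2. Testing versus Matching.** Call an item *alive* if it has no negative result, *dead* otherwise, and *fresh* if it is untested. Suppose a strategy always tests one item until it dies and then starts a fresh one. It starts an item at time $t\ge2$ exactly if test $t-1$ was negative. These opportunities arrive independently with probability $c$. Each item can be started once, and its reward depends on the starting time. This is an online matching problem between items and times.

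There are two obstacles to a reduction. First, a strategy may interleave tests on several items, so we must show that this does not pay. Second, the rewards of a two-point item are rigid: once the times of their drops are chosen, a single scale determines the sizes of all drops. We therefore need hard matching instances of a special shape.

**1.3. Contribution and Outline.** We prove PSPACE-completeness, for every fixed rational $c$, in the following cases.

1. Unrestricted and consecutive testing, with at most one non-zero value per item and $k\ge n^a$ for any fixed $a$ (Theorem 4.1, our main result).
2. Unrestricted and consecutive testing, with quantile functions that agree up to a factor $1+\varepsilon$ (Theorem 3.1).
3. Unrestricted testing of i.i.d. items, starting from a given history (Theorem 4.7).
4. Ordered testing, with at most three values per item (Theorem 5.1).

In each case, the proof also shows that no polynomial-time algorithm plays optimally unless P = PSPACE. For consecutive testing, the dynamic program of [8] extends at the cost of a factor $2^n$. Under the Exponential Time Hypothesis, this factor cannot be reduced to $2^{o(n)}$ (Corollary 3.3). The gaps in our reductions are exponentially small.

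*Outline.* Section 2 constructs the matching instances. Section 3 embeds them using almost identical distributions, and Section 4 using two-point distributions. Section 5 treats ordered testing, and Section 6 concludes.

**1.4. Related Work.** We know of no earlier hardness result for the model of [8]. Hoefer and Schewior [7] study a related model with one freely chosen threshold test per i.i.d. item and solve it by dynamic programming.

With exact probes, non-adaptive selection problems are NP-hard [5], and adaptive maximization has approximation schemes [4, 12]. NP-hardness is also known for ordering in optimal stopping [1] and for variants of Pandora's box [2, 3]. Testing is a special case of budgeted learning [6], for which NP-hardness goes back to [10]. That hardness does not transfer directly, because quantile tests have unit costs, fixed outcome probabilities, and ordered outcomes.

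The closest technique is due to Papadimitriou, Pollner, Saberi, and Wajc [11], who show that online Bayesian matching is PSPACE-hard to approximate. We borrow their ideas of representing literals by offline vertices and of using large weights to force matches. Their instances use several arrival probabilities and join clauses directly to literals. We need a single probability and a different graph, so we give a separate reduction. Our items are modeled on the gold-nugget distributions in [8, Theorem 2.4].

## 2. Online Matching.

A matching instance is a bipartite graph between *slots* $1,\dots,T$ and *vertices*, with positive edge weights $w(j,t)$. We set $w(j,t)=0$ for non-edges. Slot 1 is *active*, and every other slot is active independently with probability $c$. The slots are revealed in order. A (deterministic) *policy* may match each active slot, when it is revealed, to an unused neighbor.

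Let $\Phi$ be a quantified Boolean formula whose matrix $\varphi$ is a non-empty conjunction of non-empty clauses. Deciding whether $\Phi$ is true is PSPACE-complete [13].

THEOREM 2.1. *Given $\Phi$, one can compute in polynomial time a matching instance $G_\Phi$, with linearly many slots and vertices, and a number $W^*\ge0$ such that:*

*(a) If $\Phi$ is true, some policy has expected weight $W^*$.*

*(b) Every policy of expected weight greater than $W^*-\gamma^T$ yields a winning strategy for the existential player. Its moves can be computed in polynomial time with calls to the policy.*

**The graph.** There are three groups of slots, in the following order.

*Choice slots.* Each choice slot has its own set of neighbors, called *options*. We go through the variables in quantifier order. Variable $x$ gets a slot with options $x$ and $\neg x$. If $x$ is universal, this slot is preceded by a *coin slot* with the single option $\hat x$. Afterwards, every clause $C$ gets a slot with options $(C,\ell)$ for its literals $\ell$.

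We declare the pairs $e=\{(C,\ell),\neg\ell\}$ to be *conflicts* with coefficient $q_e=1$. The pairs $e=\{\hat x,x\}$ are conflicts with $q_e=2$.

*Private slots.* An option $o$ with conflicts $e_1,\dots,e_{d(o)}$ is also adjacent to its own slots $(o,0),\dots,(o,d(o))$, which appear in this order.

*Conflict slots.* Every conflict gets a slot. For $1\le i\le d(o)$, a new vertex $y_{o,i}$, called a *link*, is adjacent to $(o,i)$ and to the slot of $e_i$.

Let $N$ be the number of these slots, and let $N'$ be the number in the first two groups. We place the $i$-th slot at time $\tau_i=3i+1$ and put $T=\tau_N$. All remaining slots, including $\tau_0=1$, are isolated.

**The weights.** If $e$ is the $i$-th conflict of $o$ and the $i'$-th conflict of $o'$, both edges at its slot have weight
$$w_e=\frac{q_e}{c^3\,\bar c^{\,i+i'}}\ge1 .$$
Let $U=\max_e w_e$. At slot $(o,i)$ with $i\ge1$, the link has weight $2U$ and the option has weight $3U(d(o)-i+1)$. At $(o,0)$, the option has a weight $w_o\ge3U(d(o)+1)$, chosen below. All edges at choice slots have weight $M=1+\max_ow_o$, the largest weight in the graph.

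*Proof of Theorem 2.1.* Call a policy *greedy* if it takes a heaviest available edge at every active slot that has one.

Using a vertex lowers the optimal future weight by at least 0 and by at most the weight of its heaviest later edge. In our graph, the weight of any edge, minus the heaviest later weight of its vertex, is at least 1. This difference also exceeds every strictly lighter weight at the same slot by at least 1. Hence a non-greedy move loses at least 1 against optimal play. Every history has probability at least $\gamma^T$, so a non-greedy policy is at least $\gamma^T$ below the optimum.

Now fix a greedy policy. Let $X_o$ indicate that $o$ is used at its choice slot, and condition on the history of the choice slots. Option $o$ is unused just before $(o,i)$ with probability $(1-X_o)\bar c^{\,i}$. Thus $y_{o,i}$ is used at $(o,i)$ with probability
$$f_{o,i}=c-c\,\bar c^{\,i}(1-X_o).$$
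The private slots of different options are independent. The slot of $e=\{o,o'\}$ therefore contributes $c\,w_e(1-f_{o,i}f_{o',i'})$, in which $X_oX_{o'}$ has coefficient $-q_e$. Each private slot of $o$ contributes an affine function of $X_o$. Together, the conflict slots and the slots $(o,i)$ with $i\ge1$ contribute
$$a_0+\sum_oa_oX_o-\sum_{e=\{o,o'\}}q_eX_oX_{o'} ,$$
with explicitly computable coefficients that do not depend on the weights $w_o$. Slot $(o,0)$ contributes $c\,w_o(1-X_o)$.

Let $b_o=1$ if $o=\neg x$ for a universal $x$, and $b_o=0$ otherwise. Set $w_o=M_0+(a_o+b_o)/c$, with $M_0$ large enough for the required lower bounds. The expectation of $\sum_oX_o$ is $c$ times the number of choice slots. Hence the total expected weight is a policy-independent constant minus
$$\mathbf E\Big[\sum_ob_oX_o+\sum_{e=\{o,o'\}}q_eX_oX_{o'}\Big]=\mathbf E[\Pi]+\sum_{x\text{ universal}}\mathbf E\big[X_{\hat x}(X_x+X_{\neg x})\big],$$
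where
$$\Pi=\sum_{(C,\ell)}X_{(C,\ell)}X_{\neg\ell}+\sum_{x\text{ universal}}\big(X_{\hat x}X_x+(1-X_{\hat x})X_{\neg x}\big).$$
The product $X_{\hat x}(X_x+X_{\neg x})$ indicates that two given slots are active, so its expectation is $c^2$. Every greedy policy thus has expected weight $W^*-\mathbf E[\Pi]$ for a computable $W^*$. Since $\Pi$ is a non-negative integer, $W^*\ge0$, and the optimum is at most $W^*$.

For (a), set a universal variable to false exactly if its coin slot is active, and set the existential variables by a winning strategy. At an active variable slot, take the true literal. At an active clause slot, take $(C,\ell)$ with $\ell$ true. Play greedily elsewhere. Then $\Pi=0$ always.

A policy as in (b) must be greedy and have $\Pi=0$ on every history. Activate all slots other than the coin slots, and activate the coin slot of $x$ exactly if the opponent sets $x$ to false. The policy takes one literal per variable. Since $\Pi=0$, these literals agree with the opponent's moves and satisfy every clause. ∎

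Call a polynomial-time map from formulas $\Phi$ to testing instances with thresholds $\theta$ *faithful* if it has two properties.

- If $\Phi$ is true, some consecutive strategy has value at least $\theta$.
- Every unrestricted strategy of value at least $\theta$ yields, by a polynomial-time simulation, a policy for $G_\Phi$ of expected weight greater than $W^*-\gamma^T$.

LEMMA 2.2. *On any class of instances that contains the image of a faithful map, unrestricted and consecutive testing are PSPACE-complete. Moreover, no polynomial-time algorithm plays optimally in either variant unless P = PSPACE.*

*Proof.* Hardness follows from Theorem 2.1. For membership, in any of our variants, evaluate the tree of actions and results depth-first. It has depth $O(k)$. The contribution of a final history is a product of interval lengths and an integral of one quantile function. All these numbers have a common denominator of polynomial length, so polynomial space suffices.

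For the last claim, we use the standard device of playing a formula against its negation. Form $\Phi'$ by swapping the quantifiers of $\Phi$ and writing $\neg\varphi$ in conjunctive form with additional innermost existential variables. Apply the algorithm to the instances for $\Phi$ and $\Phi'$. Let the first derived strategy set the existential variables of $\Phi$ and the second the universal ones, with arbitrary moves if a simulation fails. The strategy belonging to the true formula wins. The resulting assignment therefore satisfies $\varphi$ exactly if $\Phi$ is true. ∎

## 3. Almost Identical Distributions.

For identical distributions the order is irrelevant, so [8, Theorem 4.2] solves consecutive testing in polynomial time. A small perturbation of the values changes this.

THEOREM 3.1. *Fix $\varepsilon>0$. Unrestricted and consecutive testing are PSPACE-complete even if $n=k+1$ and $D_i^{-1}(\xi)\le(1+\varepsilon)D_j^{-1}(\xi)$ for all $i$, $j$, and $\xi$.*

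We use a potential that reappears in Section 4. For an alive item with $d_j$ tests, let $Y_j=\bar c^{\,-d_j}$. For a dead item, let $Y_j=0$. After $s$ tests, define
$$\Psi_s=1+\sum_{j\text{ alive}}(Y_j-1).$$

LEMMA 3.2. *The expectation of $\Psi_s$ equals $1$ plus $c$ times the expected number of the first $s$ tests that are applied to alive items. In particular, $\mathbf E[\Psi_s]\le1+cs$.*

*Proof.* Testing a dead item changes nothing. Testing an alive item turns its term $Y_j-1$ into one with expectation $\bar c\,(Y_j/\bar c-1)=(Y_j-1)+c$. ∎

*Proof of Theorem 3.1.* We may assume that $\varepsilon\le c$ and that $\varepsilon$ is rational. Create one item per vertex of $G_\Phi$ and $T$ dummy items, and let $k=n-1\ge T$. Extend $w$ by zero to the dummies and to times after $T$. Let $\Gamma=3M/\varepsilon$. For $0\le d<k$, give item $j$ the value
$$v_{j,d}=\frac{\Gamma+w(j,k+1-d)-w(j,k-d)}{c\,\bar c^{\,d}}\qquad\text{on } I(+^d-).$$
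Let $V$ be the largest of these values and $\mu=(V+1)/(c\gamma^k)$. On $I(+^k)$, every item has value $\mu/\bar c^{\,k}>V$. Since
$$\frac{\Gamma+M}{\Gamma-M}\le1+\varepsilon<\frac1{\bar c},$$
the values increase with $d$, and the quantile functions are as close as claimed. Telescoping and $w(j,1)=0$ give, for $1\le t\le k+1$,
$$\int_{I(+^{k+1-t})}D_j^{-1}(\xi)\,d\xi=\mu+(t-1)\Gamma+w(j,t).\tag{3.1}$$

Call time $t$ *active* if $t=1$ or test $t-1$ is negative. Call a strategy *regular* if it takes a fresh item $j_t$ at every active time $t\le k+1$, tests it until it dies or the tests run out, and selects it in the latter case. By (3.1), a regular strategy has value
$$C_0+\mathbf E\Big[\sum_{t\text{ active}}w(j_t,t)\Big],\qquad C_0=\mu(1+ck)+c\,\Gamma\,\frac{k(k+1)}2 .$$
It induces a policy, which takes the edge $(j_t,t)$ whenever that edge exists. Conversely, every policy arises in this way: use a dummy when the policy takes no edge, and any fresh item after time $T$.

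Now consider an irregular strategy, and let $Y$ be the final $Y_j$ of the selected item. Its value is at most $\mu\mathbf E[Y]+V$, and always $Y\le\Psi_k$. We claim that $\mathbf E[Y]\le1+ck-c\gamma^k$.

If the strategy ever tests a dead item, the claim follows from Lemma 3.2. Otherwise, suppose it sometimes moves its tests away from a tested alive item. If all later results are positive, two tested items are alive at the end. One of them is not selected, so $\Psi_k-Y\ge1/\bar c-1\ge c$. In the remaining case, it sometimes selects a dead item, or a fresh item while a tested one is alive. Again $\Psi_k-Y\ge c$. Every history has probability at least $\gamma^k$, which proves the claim.

An irregular strategy thus has value at most $\mu(1+ck)-1<C_0$. The threshold $\theta=C_0+W^*$ makes the map faithful. ∎

The Exponential Time Hypothesis (ETH) implies that 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ [9].

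COROLLARY 3.3. *Consecutive testing can be solved in time $2^n$ times a polynomial in the input length. Under ETH, neither consecutive nor unrestricted testing can be solved in time $2^{o(n)}$ times such a polynomial.*

*Proof.* For the lower bound, the reduction above turns a 3-SAT formula with $m$ clauses into $O(m)$ items.

For the upper bound, we follow the dynamic program of [8]. A state consists of the set of tested items, the current item and its results, the best conditional expectation of a finished item, and the number of remaining tests. A result word that determines the value is replaced by that value. For each length, the number of other words is at most the number of jumps of $D_j^{-1}$, as in [8, Lemma 4.3]. There are hence polynomially many states per set. ∎

## 4. Two-Point Distributions.

Section 3 stores the edge weights in the many values of an item. We now store them in one value and one probability.

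THEOREM 4.1. *Fix $a\in\mathbb N$. Unrestricted and consecutive testing are PSPACE-complete even if every item takes at most one non-zero value and $k\ge n^a$.*

**The items.** We use integers $L\ge K>T$ and put $k=L+K$. A *risky* item $j$ is specified by a word $u^j$ of length $K$ and a number $h_j>0$. Let $\omega^j=+^Lu^j$ and $H_j=\bar c^{\,-L}h_j$. The item has value $S+H_j$ with probability $p(\omega^j)$ and value 0 otherwise, where
$$S=\gamma^{-k-1}\max_jH_j .$$
Its *profile* is the non-increasing function
$$R_j(t)=h_j\,p\big(u^j_{\le K+1-t}\big),\qquad1\le t\le K+1 .$$
There is also one *safe* item, with deterministic value $S$ and profile 0.

The next lemma realizes the weights of $G_\Phi$ on top of a steeply falling baseline. We prove it in Section 4.1. Let
$$\eta=\frac{\gamma^T}{3T},\qquad\Delta=(T+1)(M+1)\gamma^{-T}.$$

LEMMA 4.2. *One can compute in polynomial time an integer $K>T$ of polynomial magnitude, numbers $B(1)\ge\dots\ge B(K)>B(K+1)=0$, and a pair $(u^j,h_j)$ for every vertex $j$ of $G_\Phi$ such that:*

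*(i) $B(t)-B(t+1)\ge\Delta$ for $t\le T$;*

*(ii) $R_j(t)\le B(t)+w(j,t)+\eta$ for $t\le T$, and $R_j(t)\le B(t)$ for $t>T$;*

*(iii) $R_j(t)\ge B(t)+w(j,t)-\eta$ for every edge $(j,t)$.*

For each $t\le K$, we add a risky *dummy* with word $+^{K-t}\,{-}\,+^{t-1}$ and $h=B(t)/\bar c^{\,K-t+1}$. Its profile is $B(t)$ up to time $t$ and 0 afterwards. The dummies and the safe item satisfy (ii) with $w=0$. Profiles do not depend on $L$, so we can set $L=\max\{K,n^a\}$.

An item *matures* when it has received $L$ tests, all of them positive. Let $J$ be the first item to mature. Let $\delta$ be 1 plus the number of tests on other items before that moment. If no item matures, put $\delta=\infty$ and $R_J(\delta)=0$.

LEMMA 4.3. *Every strategy has value at most $S+\bar c^{\,-L}\,\mathbf E[R_J(\delta)]$. Equality holds if it spends all remaining tests on $J$ once $J$ matures and selects an item of largest conditional expectation.*

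*Proof.* Call a risky item *confirmed* if its results differ from $\omega^j$ and, at the first difference, the result is $+$. A confirmed item has value $S+H_j$. The probability of confirmation within $b$ tests on the item is $p(\omega^j_{\le b})$.

An unconfirmed risky item either has value 0, or its results form a prefix of $\omega^j$. In both cases it has value 0 with conditional probability at least $\gamma^{k+1}$. Its conditional expectation is therefore at most $(1-\gamma^{k+1})(S+H_j)\le S$.

Confirmation requires maturing and receiving more than $L$ tests. As $k\le2L$, only $J$ can be confirmed. When it matures, $K+1-\delta$ tests remain. Its conditional probability of confirmation is thus at most $p(u^J_{\le K+1-\delta})$, with equality if it receives all of them. Multiplying by $H_J$ gives the claim. ∎

As before, time $t$ is active if $t=1$ or test $t-1$ is negative. A strategy is *regular at $t$* if, whenever $t$ is active, it starts a fresh item $j_t$ and tests it until it dies or matures. Let
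$$m(t)=\bar c^{\,-L}\Pr[\delta\le t].$$

LEMMA 4.4. *Let $t\le K$.*

*(a) Every strategy satisfies $m(t)\le1+c(t-1)$.*

*(b) If the strategy is regular at $1,\dots,t$, then for every item $j$,*
$$\bar c^{\,-L}\Pr[\delta=t,\ J=j]=\Pr[t\text{ is active},\ j_t=j].$$

*(c) If $t$ is the first time at which it is not regular, then $m(t)\le1+c(t-1)-\gamma^{t-1}$.*

*Proof.* For (a), condition on the first $t-1<L$ tests, and let $d_j$ be the number of them applied to item $j$. The event $\delta\le t$ means that an item matures within the next $L$ tests. Let $j^*$ be the first item to do so if all these tests are positive, provided there is one.

Fix an alive item $j$. Generate the future results from two independent sequences, one for tests on $j$ and one for all other tests. The event $\{J=j,\ \delta\le t\}$ requires the first $L-d_j$ entries of the first sequence to be positive. This has probability $\bar c^{\,L}Y_j$.

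The event also requires that at most $d_j$ entries of the second sequence are read before $j$ matures. If the first $d_j$ entries of that sequence are positive as well, then all new results up to that moment are positive, so $j=j^*$. For $j\ne j^*$, the event therefore has probability at most
$$\bar c^{\,L}Y_j\,(1-\bar c^{\,d_j})=\bar c^{\,L}(Y_j-1).$$
Summing over alive items bounds the conditional probability of $\delta\le t$ by $\bar c^{\,L}\Psi_{t-1}$. Lemma 3.2 gives (a).

For (b) and (c), assume regularity at $1,\dots,t-1$. An item first tested at a time $s<t$ is tested without interruption, so if it is $J$, then $\delta=s$. An item first tested after time $t$ can only give $\delta>t$. Hence $\delta=t$ holds exactly if $t$ is active and the next $L$ tests are all on one fresh item and all positive.

Given a history in which $t$ is active, this has probability $\bar c^{\,L}$ if the strategy behaves regularly there, and probability 0 otherwise. This proves (b). In (c), the active times up to $t$ have total probability $1+c(t-1)$, and a history of probability at least $\gamma^{t-1}$ is lost. ∎

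*Proof of Theorem 4.1.* Define
$$B^*=B(1)+c\sum_{t=2}^KB(t),\qquad\theta=S+B^*+W^*-\gamma^T/3 .$$
We show that the construction is faithful.

Suppose $\Phi$ is true, and take the policy of Theorem 2.1(a). At every active time $t\le K$, start the item that the policy matches to $t$, or dummy $t$ if there is none. Test it until it dies or matures, and spend all remaining tests on it if it matures. This strategy is consecutive. By Lemmas 4.2(iii), 4.3, and 4.4(b), its value is at least $S+B^*+W^*-T\eta=\theta$.

Now consider any strategy. Lemmas 4.2(ii) and 4.3 and summation by parts bound its value by
$$S+\sum_{t=1}^Km(t)\big(B(t)-B(t+1)\big)+\bar c^{\,-L}\,\mathbf E\big[\mathbf 1_{\{\delta\le T\}}\big(w(J,\delta)+\eta\big)\big].\tag{4.1}$$
By Lemma 4.4(a), the sum is at most $B^*$ and the last term is at most $T(M+1)$.

Suppose the strategy is not regular at some $t\le T$. By Lemmas 4.2(i) and 4.4(c), the sum is then at most $B^*-\gamma^T\Delta$. So (4.1) is at most $S+B^*-(M+1)<\theta$.

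A strategy of value at least $\theta$ is therefore regular at $1,\dots,T$. It induces the policy that takes the edge $(j_t,t)$ whenever that edge exists. Let $W$ be the expected weight of this policy. By Lemma 4.4(b), the last term of (4.1) is at most $W+T\eta$. Hence $W\ge W^*-2\gamma^T/3>W^*-\gamma^T$. ∎

**4.1. Encoding the Weights.** It remains to prove Lemma 4.2. The *drop* of a function $\rho$ at time $t$ is $\rho(t)-\rho(t+1)$. Call a non-increasing, non-constant function $\rho:\{1,\dots,T+1\}\to\mathbb Q$ a *staircase* if any two successive non-zero drops $e$ and $e'$, at times $t<t'$, satisfy
$$e=c\,\bar c^{\,t'-t-1}e' .\tag{4.2}$$
Let $z$ be the word of length $T$ that has a $-$ at position $T+1-t$ exactly if $\rho$ has a non-zero drop at $t$. By (1.1), the function $t\mapsto p(z_{\le T+1-t})$ drops at the same times, by $\bar c\,\lambda(z_{\le T-t})$. These drops also satisfy (4.2). Thus there is a rational $\sigma>0$ with
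$$\rho(t)=\rho(T+1)+\sigma\,p(z_{\le T+1-t}).\tag{4.3}$$

We first realize the weights exactly by staircases. The graph was designed for this step: the options determine the baseline, and each link has to match only two prescribed values.

LEMMA 4.5. *One can compute in polynomial time a function $\beta$ on $\{1,\dots,T+1\}$ with all drops at least $\Delta$, and a staircase $\rho_j$ for every vertex $j$, such that $\rho_j(t)\le\beta(t)+w(j,t)$ for all $t$, with equality on edges. Here $w(j,T+1)=0$.*

*Proof.* We use $\Delta\ge M$ throughout. Put
$$g_i=\frac{5\Delta}{c\bar c}\,(c^2\bar c)^{1-i}.$$

*Options.* Let $\rho_o(1)=0$. For $1\le i\le N'$, give $\rho_o$ the following drops.

| Time | $o$ adjacent to $\tau_i$ | $o$ not adjacent to $\tau_i$ |
|---|---|---|
| $\tau_i-3$ | $c\bar c\,g_i$ | $c\bar c\,g_i$ |
| $\tau_i-2$ | $\bar c\,g_i$ | $0$ |
| $\tau_i-1$ | $0$ | $g_i$ |

From $\tau_{N'}$ on, $\rho_o$ drops at every time, starting with $g_{N'}/c$ and growing by a factor $1/c$ per step. The drop at $\tau_i$ equals $g_i/c$ for all $1\le i\le N'$, so (4.2) holds in both columns. Every non-zero drop is at least $5\Delta$.

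The two column sums differ by $cg_i$. Since $c^2\bar c\le1/6$, any two options differ at time $\tau_{i-1}$ by at most
$$s_i:=c\sum_{l<i}g_l\le\tfrac65c^3\bar c\,g_i\le\min\big\{\tfrac15cg_i,\ \tfrac65c\bar c\,g_i\big\}.$$

*Baseline.* Let $\beta(1)=0$. For $1\le i\le N'$, take an option $o$ adjacent to $\tau_i$ and put
$$\beta(\tau_i)=\rho_o(\tau_i)-w(o,\tau_i).$$
This does not depend on $o$. Options share only choice slots, where they have equal weights and no earlier edges. At all other times, put $\beta(t)=\beta(t-1)-\Delta$. For $1\le i\le N'$,
$$\beta(\tau_{i-1})-\beta(\tau_i)\ge(c\bar c+\bar c)g_i-s_i-M\ge\tfrac45\bar c\,g_i-M\ge3\Delta .$$
Hence every drop of $\beta$ is at least $\Delta$.

Equality on the edges of options holds by definition. If $o$ is adjacent to $\tau_i$ and $o'$ is not, then
$$\rho_o(\tau_i)-\rho_{o'}(\tau_i)\ge cg_i-s_i\ge4\Delta\ge M,$$
so $\rho_{o'}(\tau_i)\le\beta(\tau_i)$. In particular, every option is at most $\beta(\tau_i)+M$ at each time $\tau_i$ with $0\le i\le N'$. It then drops by at least $5\Delta$, so it is below $\beta$ at the next two times. From $\tau_{N'}$ on it falls faster than $\beta$, so it stays below.

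*Links.* Let link $y$ have its edges at times $s<s'$, where $s'>\tau_{N'}$. Put
$$\rho_y(t)=\begin{cases}\beta(s)+w(y,s),&t\le s,\\ \beta(s')+w(y,s'),&s<t\le s'.\end{cases}$$
Since $\beta$ falls by at least $M$ per step, the claimed inequality holds up to $s'$. The drop at $s$ is at least $3\Delta-M\ge2\Delta$. Let $\rho_y$ also drop at each of $s',\dots,T$, with the sizes dictated by (4.2). These drops are larger than the first, hence at least $\Delta+M$. The drops of $\beta$ at these times equal $\Delta$. So $\rho_y\le\beta$ after $s'$. ∎

A profile cannot have an arbitrary additive constant. The next lemma supplies a prefix that produces any sufficiently large constant, at the price of a small error in the scale.

LEMMA 4.6. *Given $P\in\mathbb N$ and a rational $\zeta\ge(c\bar c)^{-P}$, one can find, in time polynomial in $P$ and the encoding length of $\zeta$, a word $x$ with*
$$\Big|\frac{p(x)}{\zeta\,\lambda(x)}-1\Big|\le\varepsilon_P:=\frac{(1-\gamma)^P}{\bar c}.$$
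*Prepending letters $+$ to $x$ preserves this property.*

*Proof.* Let $e\ge0$ be the smallest integer with $y:=\zeta(c\bar c)^P\bar c^{\,e}\le1$. Then $y>\bar c$. Let $x'$ be the word of length $P$ with $1-y\in I(x')$. Extend it to a word with exactly $P$ letters of each kind, and append $e$ further letters $+$ to obtain $x$.

Then $\zeta\lambda(x)=y$. Since $I(x)\subseteq I(x')$, we have $|p(x)-y|\le\lambda(x')\le(1-\gamma)^P$. Dividing by $y$ gives the bound. A leading $+$ multiplies both $p$ and $\lambda$ by $\bar c$. ∎

*Proof of Lemma 4.2.* Take $\beta$ and $\rho_j$ from Lemma 4.5, and let $z^j$ and $\sigma_j$ be as in (4.3). Choose the smallest $P\ge1$ with $\varepsilon_P\le1/2$ and $2\varepsilon_P\max_j\sigma_j\le\eta$. Then choose the smallest integer $A$ such that
$$\zeta_j:=\frac{A+\rho_j(T+1)}{\sigma_j}\ge(c\bar c)^{-P}\qquad\text{for all }j.$$
The number $P$ is polynomially bounded, and all other numbers have polynomial encoding length.

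Lemma 4.6 gives a word $x^j$ for each $\zeta_j$. Pad these words with leading letters $+$ to a common length, which defines $K-T$. Set
$$u^j=x^jz^j,\qquad h_j=\frac{A+\rho_j(T+1)}{p(x^j)},$$
and let $B(t)=A+\beta(\min\{t,T+1\})$ for $t\le K$. Note that $B(K)\ge A+\rho_j(T+1)>0$.

We have $h_j\lambda(x^j)=\sigma_j\cdot\zeta_j\lambda(x^j)/p(x^j)$, which is within $2\varepsilon_P\sigma_j\le\eta$ of $\sigma_j$. By (1.1), for $t\le T+1$,
$$R_j(t)=A+\rho_j(T+1)+h_j\lambda(x^j)\,p(z^j_{\le T+1-t}).$$
Comparing with (4.3) gives $|R_j(t)-A-\rho_j(t)|\le\eta$, with no error at $t=T+1$. All claims now follow from Lemma 4.5 and the monotonicity of $R_j$. ∎

**4.2. Identical Distributions.** Conditional distributions of i.i.d. items live on intervals that are nested or disjoint, so they cannot imitate arbitrary instances. They can imitate ours.

THEOREM 4.7. *Given i.i.d. items, the results of the tests made so far, and the number of remaining tests, it is PSPACE-complete to decide whether some unrestricted continuation has value at least $\theta$.*

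*Proof.* Take an instance from the proof of Theorem 4.1. Number its risky items so that $H_1\ge\dots\ge H_{n-1}$. For $1\le j\le n$, let $\pi_j$ be the concatenation $\omega^1\cdots\omega^{j-1}$. Define a common quantile function by the following values:

- $S+H_j$ on $[\sup I(\pi_{j+1}),\sup I(\pi_j))$, for $j<n$;
- $S$ on $I(\pi_n+)$;
- $0$ below $I(\pi_n+)$.

This function is non-decreasing. Consider the history in which item $j<n$ has results $\pi_j$, item $n$ has results $\pi_n+$, and $k$ tests remain. Item $n$ has value $S$.

Compare the further results of an item $j<n$ with $\omega^j$. If they first differ by a $+$, its value is $S+H_j$. If they first differ by a $-$, its value is 0. Otherwise its interval contains $I(\pi_{j+1}-)$. The value there is 0, because the word $\pi_n+$ continues $\pi_{j+1}$ with a $+$. The item then has value 0 with conditional probability at least $\gamma^{k+1}$, and its value is always at most $S+H_j$.

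These are the only properties of the distributions used in Lemma 4.3. The proofs of Theorem 4.1 and Lemma 2.2 therefore apply to continuations from this history. ∎

## 5. Ordered Testing.

Finally, we keep the given order and allow returns to earlier items.

THEOREM 5.1. *Ordered testing is PSPACE-complete, even if every item takes at most three values.*

*Proof.* Take an instance from Theorem 4.1, with largest value $V$ and unrestricted optimum $\mathrm{OPT}$. Let $Z=(V+1)\gamma^{-k-n-2}$. The new item $j$ has value $Z$ on $I(+)$ and value $D_j^{-1}(\xi/c)$ at $\xi\in I(-)$. The new capacity is $k+n$. We claim that both the ordered and the unrestricted optimum of the new instance equal
$$(1-c^n)Z+c^n\,\mathrm{OPT}.\tag{5.1}$$

An ordered strategy attains (5.1) by testing every item once. It selects an item of value $Z$ if there is one, and otherwise plays optimally for the original instance.

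Conversely, take an optimal unrestricted strategy. Call a final history *blank* if no item's first test is positive. Suppose some blank history leaves an item both untested and unselected. With probability at least $\gamma^{k+n+2}$, this history occurs, that item has value $Z$, and the selected item does not. The value of the strategy is then at most
$$(1-c^n-\gamma^{k+n+2})Z+V<(1-c^n)Z,$$
a contradiction. In a blank history, therefore, only the selected item can be untested.

Condition on the event that no item has value $Z$. We simulate the strategy on the original instance, answering each item's first test negatively and passing on all other tests. Suppose it requests a $(k+1)$-st test of the latter kind. It can then make fewer than $n$ first tests in total, so it will select an item that it never tests. In this case we stop and select an untested item of largest expectation, which is at least as good.

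The simulation uses at most $k$ tests, so (5.1) is an upper bound. It also turns an optimal ordered strategy into an optimal strategy for the original instance. Hardness of deciding and of playing optimally thus follows from Theorem 4.1 and Lemma 2.2. Membership follows as in Lemma 2.2. ∎

## 6. Conclusion.

Unless P = PSPACE, the polynomial-time algorithm for sequential testing needs both the given order and the ban on revisiting items. With a free order, two-point distributions suffice for PSPACE-completeness, even with far more tests than items.

Three questions remain open here. The history in Theorem 4.7 need not arise under optimal play, so we do not settle unrestricted testing of i.i.d. items from the empty history. Our two-point items have different non-zero values, which leaves the case of 0/1 values. Finally, our gaps are too small to exclude a fully polynomial-time approximation scheme.
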